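\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\un}{\operatorname{un}}

\title{Sharp Thresholds for Joint Curve Registration and Classification under the Elastic Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Misaligned curves are usually registered first and classified afterwards, although it has often been argued that the two tasks belong together. We determine when joint treatment is necessary, in the worst case, for fully observed curves under the elastic (Fisher--Rao) distance. Each curve lies within distance $\delta$ of the template of its class and at least $\kappa\delta$ from the other template. The templates are unknown polygons with at most $n$ edges. Without warping, a number of labels independent of $n$ suffices for every $\kappa>1$. With warping there are two sharp thresholds. A rule based on pairwise elastic distances achieves this when $\kappa>\sqrt5$, and every such rule needs at least order $n$ labels when $\kappa<\sqrt5$. A joint rule achieves it when $\kappa>\sqrt3$, and no rule does when $\kappa<\sqrt3$. Below $\sqrt3$, moreover, logistic regression on features built without the labels needs superpolynomially many features to improve appreciably on the logistic loss of a coin toss, whereas a joint fit needs $O(n)$ labels. The lower bounds hold for scalar curves of length at most one and every sufficiently small fixed $\delta$.
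\end{abstract}

\section{Introduction}\label{sec:1}

Assigning an observed curve to one of two groups is a basic task of functional data analysis. When the curves share a time scale, it has a well developed theory; see, for example, M\"uller and Stadtm\"uller (2005) on generalized functional linear models and Delaigle and Hall (2012) on linear discrimination. In movement, growth and speech data, however, each subject runs on its own clock. The usual remedy is to register the curves to each other or to a mean, often under the elastic distance of Srivastava et al.\ (2011), and then to classify the result (Tucker et al., 2013).

Several authors have questioned this order of work. Mattar et al.\ (2009) compared supervised and unsupervised alignment empirically. Tang et al.\ (2020) argued that the labels carry information about the warps, and coupled a registration model having one template per class with a functional logistic model. Ahn et al.\ (2020) placed the alignment inside a regression model, and Jiang et al.\ (2025) trained a network for both tasks and gave a generalization bound for it. In this literature the advantage over preprocessing is supported by numerical comparisons. The second-level asymptotics of Tang et al.\ (2020), for instance, are derived for correctly aligned curves. We know of no result that says when preprocessing must fail while a joint method succeeds.

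The available learning theory does not settle the question. The Vapnik--Chervonenkis (VC) bounds of Driemel et al.\ (2021) and Br\"uning et al.\ (2023), for balls in the Fr\'echet and related distances, grow with the complexity of the curves and make no use of class separation. Chen et al.\ (2022) studied the separation needed to classify deformed images at a given resolution. In a general metric space the triangle inequality makes balls learnable once the outer radius exceeds three times the inner one (Ashlagi et al., 2026). In a Hilbert space any ratio above one is enough.

In this paper we answer the question for the elastic distance in a distribution-free model with two templates, in which the separation is measured by a ratio $\kappa$. The critical ratio for learning with a bounded number of labels is $\sqrt5$ for rules based on pairwise distances and $\sqrt3$ for unrestricted rules. At $\kappa=2$, for example, a joint rule has error at most $65/(N+1)$ after $N$ labelled curves, however complicated the templates are. At the same separation there is a population on which least squares registration does nothing and every distance-based rule stays near chance until $N$ is comparable to the number $n$ of edges. Below $\sqrt3$ we rule out, in logistic loss, every linear model of polynomial dimension whose features are chosen without the labels. All lower bounds are worst-case statements, and require the within-class radius to be below a constant depending only on $\kappa$.

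The proofs borrow from several sources. The upper bounds use the variance inequality of nonnegative curvature (Sturm, 1999), a core-set argument in the manner of B\u{a}doiu and Clarkson (2003), the Markov type inequality (Ball, 1992; Naor and Peres, 2008), and one-inclusion prediction for partially defined classifiers (Haussler et al., 1994; Alon et al., 2021). The lower bounds use synchronization strings (Haeupler and Shahrasbi, 2017), quotients of the cube by codes (Khot and Naor, 2006), and the sum-check method (Lund et al., 1992) in the folding form of Bootle et al.\ (2016). Recursive shifts were used for edit distance lower bounds by Andoni et al.\ (2010), and interactive proofs for sequence comparison by Chen et al.\ (2019). Our treatment of label-free features follows Kamath et al.\ (2020).

Sect.~\ref{sec:2} gives the model, the procedures and the theorems. Sect.~\ref{sec:3} describes the population on which ordinary registration fails, and Sect.~\ref{sec:4} discusses limitations. All proofs are in the supplementary material that follows the references.

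\section{The two-template registration and classification model}\label{sec:2}

\subsection{Model specification}

A curve is an absolutely continuous map $x:[0,1]\to\mathbb R^\nu$. Its square-root velocity is $q_x=\dot x/|\dot x|^{1/2}$, with $q_x=0$ where $\dot x=0$. We write $\|\cdot\|$ for the $L^2$ norm, so that $\|q_x\|^2$ is the length of $x$. Let $\Gamma$ be the group of absolutely continuous bijections $g$ of $[0,1]$ with $\dot g>0$ almost everywhere. Warping acts by the unitary operators
\[
U_gq=(q\circ g)\sqrt{\dot g},\qquad q_{x\circ g}=U_gq_x,
\]
and the elastic distance is the pseudometric
\[
d(x,\tau)=\inf_{g\in\Gamma}\|q_x-U_gq_\tau\|.
\]

Let $\mathcal C_\infty$ be the set of curves of length at most one, and let $\mathcal C_n$ consist of those that are piecewise linear with at most $n$ pieces. For $\kappa>1$, $\delta>0$ and $n\le\infty$, the model $\mathcal P(n,\kappa,\delta)$ contains every law $P$ of $(x,y)\in\mathcal C_\infty\times\{0,1\}$ for which there are templates $\tau_0,\tau_1\in\mathcal C_n$ such that, almost surely,
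\begin{equation}\label{eq:model}
d(x,\tau_y)\le\delta,\qquad d(x,\tau_{1-y})\ge\kappa\delta .
\end{equation}
As in the first level of Tang et al.\ (2020), a curve is a warped class template plus a residual. Here the laws of the warp and the residual are unrestricted apart from (\ref{eq:model}). The constants $\kappa$ and $\delta$ are taken as known.

We observe independent pairs $(x_1,y_1),\dots,(x_N,y_N)$ from $P$. The \emph{error} of a rule is the probability, over the sample and any randomization, that it mislabels a new curve. For a score $F$, interpreted as a fitted logit, the logistic loss is
\[
\mathcal L_P(F)=\E\log\{1+e^{-(2y-1)F(x)}\}.
\]
A coin toss, $F=0$, has loss $\log2$.

\begin{remark}\rm
Suppose that there is no warping, so that $d$ is a Hilbert distance, and put $\Delta=d(\tau_0,\tau_1)$. The hyperplane bisecting the templates has margin at least $\frac12\max\{(\kappa-1)\delta,\Delta-2\delta\}$, and the data have diameter at most $\Delta+2\delta$. Their ratio is bounded in terms of $\kappa$. The perceptron, which needs only pairwise distances, therefore makes a bounded number of mistakes for every $\kappa>1$ (Novikoff, 1962). The thresholds below are caused by the warps.
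\end{remark}

\subsection{Estimation procedures}

We compare joint rules with three kinds of procedure.

A rule is \emph{distance-based} if its prediction depends only on the training labels, the lengths and pairwise elastic distances of the $N+1$ curves, and independent randomization. Nearest neighbour rules and kernel methods built from $d$ are examples.

\emph{Least squares registration} minimizes $\sum_{i\in I}\|U_{g_i}q_{x_i}-\mu\|^2$ over $\mu\in L^2$ and over warps whose average is the identity. The set $I$ is either the whole sample or one class. A new curve $x$ is registered to a fitted $\mu$ by minimizing $\|U_gq_x-\mu\|$.

A \emph{label-free linear procedure of dimension $D$} first selects a linear space $\mathcal F$ of real functions of a curve, with $\dim\mathcal F\le D$. In doing so it may use the unlabelled curves, the marginal law of $x$ and independent randomization, but not the labels. It then chooses a score in $\mathcal F$ by any method. This covers any unsupervised registration followed by logistic regression on principal component or spline scores. By the representer theorem it also covers kernel logistic regression with any label-free kernel, with $D=N+1$.

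\subsection{Prediction}

The upper bounds are attained by the following rules. The first is distance-based. The other two are joint, in that they admit templates according to how they separate the labelled curves.

\paragraph{Rule 1.} For a nonempty list $A=(a_1,\dots,a_m)$ of curves, put
\[
v(A)=\frac1{2m^2}\sum_{i,j}d(a_i,a_j)^2,\qquad
s_A(x)=\frac1m\sum_jd(x,a_j)^2-v(A),
\]
and let $h=(\sqrt{\kappa^2-1}-1)^2$. A list predicts $0$ if it is nonempty and $s_A(x)<h\delta^2$, and predicts $1$ otherwise. Start from the empty list and read the sample in order, appending each curve of class $0$ that the current list mislabels. Stop after $T$ curves, with $T$ uniform on $\{0,\dots,N\}$, and predict with the resulting list.

\paragraph{Rule 2.} Call a labelling of finitely many curves \emph{admissible} if some pair of templates in $\mathcal C_\infty$ satisfies (\ref{eq:model}) for all of them. Form the graph whose vertices are the admissible labellings of the $N$ training curves and the new curve, joining two labellings that differ at one curve. Orient its edges so as to minimize the largest out-degree, in a way that depends only on the unordered collection of curves. If the training labels have one admissible completion, predict with it. If they have two, predict with the head of the edge joining them.

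\paragraph{Rule 3.} For finite $n$, take a smallest net of $\mathcal C_n$ of radius $(\kappa-1)\delta/3$ under $d$. Choose $\hat\tau_0,\hat\tau_1$ in the net so that the nearer template gives the correct label to every training curve, and let $\hat y(x)$ be the label of the template nearer to $x$.

\subsection{Theoretical properties}

In the statements, $c$, $\delta_0$ and $n_0$ are positive constants that depend only on $\kappa$. The lower bounds are constructed with scalar curves and hence hold for every $\nu$.

\begin{theorem}[Threshold for pairwise registration]\label{thm:1}
\textup{(a)} Let $\kappa>\sqrt5$, so that $h>1$. For all $n\le\infty$, $\delta>0$ and $P\in\mathcal P(n,\kappa,\delta)$, Rule 1 has error at most
\[
\frac{4h^2}{(h-1)^2(N+1)} .
\]
\textup{(b)} Let $1<\kappa<\sqrt5$, $\delta\le\delta_0$ and $n_0\le n<\infty$. There is a law $P\in\mathcal P(n,\kappa,\delta)$ under which every distance-based rule has error at least
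\[
\frac12-\frac{N}{cn}.
\]
Under this law the classes are equally likely and have the same mean square-root velocity, and the identity is the only optimal warp between any two curves.
\end{theorem}

The last assertion lets part (b) extend to registration to a mean.

\begin{corollary}\label{cor:1}
Under the law of Theorem~\ref{thm:1}(b), least squares registration, pooled or within classes, leaves all curves unchanged. Any classifier that then uses the curves only through inner products of their square-root velocities has error at least $1/2-N/(cn)$. Every score of the form $b_0+\langle\beta,q_x\rangle$ has logistic loss at least $\log2$.
\end{corollary}

Thus it does not help to use the labels merely to compute one mean per class. The next theorem shows that the same population can nevertheless be easy to learn.

\begin{theorem}[Threshold for joint rules]\label{thm:2}
\textup{(a)} Let $\kappa>\sqrt3$. For all $n\le\infty$, $\delta>0$ and $P\in\mathcal P(n,\kappa,\delta)$, Rule 2 has error at most
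\[
\frac{V_\kappa}{N+1},\qquad V_\kappa=1+\frac{4\kappa^4}{(\kappa^2-3)^2}.
\]
\textup{(b)} Let $1<\kappa<\sqrt3$, $\delta\le\delta_0$ and $n_0\le n<\infty$. For every rule there is a law in $\mathcal P(n,\kappa,\delta)$ under which its error is at least $1/2-Nn^{-c/\log\log n}$.
\end{theorem}

For $\sqrt3<\kappa<\sqrt5$, the cost of relying on pairwise distances is therefore at least order $n$ labels in place of a constant number. Below $\sqrt3$ a larger gap appears, which no choice of label-free features removes.

\begin{theorem}[Label-free features]\label{thm:3}
\textup{(a)} Let $\kappa>1$, $\delta>0$ and $n<\infty$. For every $P\in\mathcal P(n,\kappa,\delta)$, Rule 3 has error at most
\[
\varepsilon_N=\frac1N\Big\{1+2\nu n\log\Big(1+\frac6{(\kappa-1)\delta}\Big)\Big\}.
\]
If $\varepsilon_N<1$, the score $(2\hat y-1)\log(1/\varepsilon_N)$ has expected logistic loss at most $\varepsilon_N\log(e/\varepsilon_N)$.

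\textup{(b)} Let $1<\kappa<\sqrt3$, $\delta\le\delta_0$ and $n_0\le n<\infty$. For every $N$ and every label-free linear procedure of dimension $D\le\exp(n^{c/\log\log n})$, there is a law $P\in\mathcal P(n,\kappa,\delta)$ such that
\[
\E\inf_{F\in\mathcal F}\mathcal L_P(F)\ge\Big(1-\frac1{\log n}\Big)\log2 .
\]

\textup{(c)} Let $\kappa>\sqrt3$, $\delta>0$ and $0<\varepsilon<1$. For every marginal law $Q$ there is a space $\mathcal F$ of dimension at most $e(V_\kappa+1)(2e/\varepsilon)^{V_\kappa}$ such that $\inf_{F\in\mathcal F}\mathcal L_P(F)\le\varepsilon\log(e/\varepsilon)$ for all $P\in\mathcal P(\infty,\kappa,\delta)$ with marginal $Q$.
\end{theorem}

Part (b) puts no bound on the regression coefficients and allows them to be chosen with knowledge of $P$. With $D=N+1$, it shows that unsupervised registration followed by kernel logistic regression needs more labels than any power of $n$. By part (a), $O(n)$ labels suffice for a joint fit at fixed $\nu$, $\kappa$, $\delta$ and target loss. Part (c) shows that $\sqrt3$ cannot be increased in part (b).

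\section{An example on which ordinary registration fails}\label{sec:3}

We describe the law in Theorem~\ref{thm:1}(b). For motivation, consider $2M$ coordinates, each on a circle of circumference $4$, so that $2$ and $-2$ coincide. Let the points of class $1$ be $(\pm H_j,0)$ and those of class $0$ be $(0,\pm H_j)$, where $H_1,\dots,H_M$ are the rows of a Hadamard matrix. Apart from opposite pairs, all squared distances equal $2M$, so they say nothing about the classes. Yet the point $(2,\dots,2,0,\dots,0)$ is at squared distance $M$ from every point of class $1$ and $5M$ from every point of class $0$. We now reproduce this configuration with curves.

Let $k$ be odd. A \emph{word} is a finite sequence $w$ of \emph{letters} $w_t\in[0,1]^k$. Concatenate the blocks $(3,1+w_{t1},\dots,1+w_{tk})$ into one sequence $\alpha_1,\dots,\alpha_J$. Let $x[w]$ be the real function that starts at $0$ and is linear on $[(j-1)/J,j/J]$ with increment $(-1)^{j-1}\alpha_j^2$. Each letter contributes $k+1$ edges and length at most $9+4k$. For words of equal length,
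\begin{equation}\label{eq:id}
\|q_{x[w]}-q_{x[\tilde w]}\|^2=\sum_t|w_t-\tilde w_t|^2 .
\end{equation}

Fix an integer $R\ge2$, a multiple $\ell$ of $R$, and a power of two $M\ge2$. Put $\theta=\pi/(2R)$, $K=256$ and $a=1/(3K)$. Let $\gamma_1,\dots,\gamma_{2M}\in\{1,\dots,K\}$ be the colours supplied by Lemma~\ref{lem:sync} below. To a vector $z\in\mathbb C^{2M}$ with $|z_s|\le1$ we attach the word made of $2M$ consecutive \emph{segments}, the $s$-th of which has the letters
\[
\Big(\frac{\gamma_s}K,\ \frac12+a\operatorname{Re}(e^{4\mathrm it\theta}z_s),\ \frac12+a\operatorname{Im}(e^{4\mathrm it\theta}z_s)\Big),\qquad t=1,\dots,\ell .
\]
Denote its curve by $X(z)$. Shifting a segment by one letter rotates $z_s$ by $4\theta$, which produces the circle. The colours make it unprofitable to align different segments.

Write $o=(\cos\theta,\dots,\cos\theta)$ and $o^*=(e^{2\mathrm i\theta},\dots,e^{2\mathrm i\theta})$, both in $\mathbb C^M$. With the exponential taken coordinatewise, the two classes and their templates are
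\begin{equation}\label{eq:example}
\begin{aligned}
y=1:&\quad X(e^{\pm\mathrm i\theta H_j},o),\quad j=1,\dots,M,&\qquad \tau_1&=X(o^*,o),\\
y=0:&\quad X(o,e^{\pm\mathrm i\theta H_j}),\quad j=1,\dots,M,&\qquad \tau_0&=X(o,o^*).
\end{aligned}
\end{equation}
The law $P$ is uniform on these $4M$ curves, after a common rescaling.

\section{Discussion}\label{sec:4}

We have identified the separation at which class labels must take part in elastic registration. Above $\sqrt5$ pairwise distances are enough. Between $\sqrt3$ and $\sqrt5$ a bounded number of labels still suffices, but the alignment that best matches the curves to each other can hide the alignment that separates the classes. Below $\sqrt3$ the number of labels must grow with the complexity of the templates, and label-free linear procedures fall superpolynomially behind a joint fit. These results support the case made by Tang et al.\ (2020), with the qualification that least squares class means need not be good templates for classification.

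The lower bounds use specially designed residuals, and their constants $c$ and $\delta_0$ are very small. They do not imply a similar gap for independent Gaussian residuals. The thresholds concern the elastic distance, and we have not determined them for penalized least squares criteria or for sparsely observed curves. The endpoints $\kappa=\sqrt3$ and $\kappa=\sqrt5$ are not treated. Rules 2 and 3 involve searches over templates, and it remains open whether a computationally efficient rule attains the threshold $\sqrt3$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, K., Tucker, J.~D., Wu, W., and Srivastava, A. (2020). Regression models using shapes of functions as predictors. \emph{Comput Stat Data Anal}, 151:107017.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. \emph{Proc FOCS}.

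Andoni, A., Krauthgamer, R., and Onak, K. (2010). Polylogarithmic approximation for edit distance and the asymmetric query complexity. arXiv:1005.4033.

Ashlagi, Y., Livni, R., Moran, S., and Waknine, T. (2026). Margin in abstract spaces. Preprint.

B\u{a}doiu, M. and Clarkson, K.~L. (2003). Smaller core-sets for balls. \emph{Proc SODA}.

Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom Funct Anal}, 2:137--172.

Bootle, J., Cerulli, A., Chaidos, P., Groth, J., and Petit, C. (2016). Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. \emph{Proc EUROCRYPT}.

Br\"uning, F., Cheng, S.-W., Driemel, A., and Huang, H. (2023). Solving proximity problems for polygonal shapes via polynomials. arXiv:2308.05998.

Chen, J., Langer, S., and Schmidt-Hieber, J. (2022). A novel statistical approach to analyze image classification. arXiv:2206.02151.

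Chen, L., Goldwasser, S., Lyu, K., Rothblum, G.~N., and Rubinstein, A. (2019). Fine-grained complexity meets IP $=$ PSPACE. \emph{Proc SODA}.

Cohen, M.~B., Lee, Y.~T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc ITCS}.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J R Stat Soc B}, 74:267--286.

Driemel, A., Nusser, A., Phillips, J.~M., and Psarros, I. (2021). The VC dimension of metric balls under Fr\'echet and Hausdorff distances. \emph{Discrete Comput Geom}, 66. arXiv:1903.03211.

Haeupler, B. and Shahrasbi, A. (2017). Synchronization strings: codes for insertions and deletions approaching the Singleton bound. \emph{Proc STOC}.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J Combin Theory A}, 69:217--232.

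Haussler, D., Littlestone, N., and Warmuth, M.~K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform Comput}, 115:248--292.

Jiang, S., Hu, Y., Li, W., and Zeng, P. (2025). DeepFRC: an end-to-end deep learning model for functional registration and classification. arXiv:2501.18116.

Kamath, P., Montasser, O., and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. arXiv:2003.04180.

Khot, S. and Naor, A. (2006). Nonembeddability theorems via Fourier analysis. \emph{Math Ann}, 334:821--852.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. \emph{J ACM}, 39:859--868.

Mattar, M., Ross, M., and Learned-Miller, E. (2009). Nonparametric curve alignment. \emph{Proc ICASSP}. arXiv:1902.00626.

M\"uller, H.-G. and Stadtm\"uller, U. (2005). Generalized functional linear models. \emph{Ann Stat}, 33:774--805.

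Naor, A. and Peres, Y. (2008). Embeddings of discrete groups and the speed of random walks. \emph{Int Math Res Not}, rnn076.

Novikoff, A. (1962). On convergence proofs on perceptrons. \emph{Proc Symp Math Theory of Automata}.

Rosenfeld, M. (2020). Another approach to non-repetitive colorings of graphs of bounded degree. \emph{Electron J Combin}, 27(3).

Srivastava, A., Wu, W., Kurtek, S., Klassen, E., and Marron, J.~S. (2011). Registration of functional data using Fisher--Rao metric. arXiv:1103.3817.

Sturm, K.-T. (1999). Metric spaces of lower bounded curvature. \emph{Expo Math}, 17:35--47.

Tang, L., Zeng, P., Shi, J.~Q., and Kim, W.-S. (2020). Joint curve registration and classification with two-level functional models. arXiv:2011.02304.

Tucker, J.~D., Wu, W., and Srivastava, A. (2013). Generative models for functional data using phase and amplitude separation. \emph{Comput Stat Data Anal}, 61:50--66.

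\endgroup

\section*{Supplementary material: technical proofs}

We use two published facts about a class of $\{0,1\}$-valued functions of VC dimension at most $V$.
\begin{description}
\item[(F1)] On a finite set, the graph joining the labellings in the class that differ at one point has an orientation with all out-degrees at most $V$ (Haussler et al., 1994).
\item[(F2)] For every probability measure $Q$ and $0<\varepsilon<1$, the class contains an $\varepsilon$-net for the $L^1(Q)$ distance with at most $e(V+1)(2e/\varepsilon)^V$ members (Haussler, 1995).
\end{description}
Admissibility is a projection of a closed condition and hence universally measurable, which suffices for the probabilities below.

\subsection*{Upper bounds}

\begin{lemma}\label{lem:lip}
For every nonempty list $A$, the function $s_A$ is nonnegative and $\sqrt{s_A}$ is $1$-Lipschitz for $d$.
\end{lemma}

\begin{proof}
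Fix $x$ and $\eta>0$. Choose warped versions $f_j=U_{g_j}q_{a_j}$ with $\|q_x-f_j\|^2\le d(x,a_j)^2+\eta$. Let $\bar f$ be their mean, and put $v'=(2m^2)^{-1}\sum_{i,j}\|f_i-f_j\|^2\ge v(A)$. The function $\Psi\ge0$ defined by
\[
\Psi(f)^2=\frac1m\sum_j\|f-f_j\|^2-v(A)=\|f-\bar f\|^2+v'-v(A)
\]
is $1$-Lipschitz on $L^2$. We have $\Psi(q_x)^2\le s_A(x)+\eta$, so $s_A(x)\ge0$. We also have $s_A(\tau)\le\Psi(U_gq_\tau)^2$ for every curve $\tau$ and every $g$. Hence $\sqrt{s_A(\tau)}\le\sqrt{s_A(x)+\eta}+d(x,\tau)$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}(a)]
The list contains only curves of class $0$. Since $s_A(\tau_0)\ge0$, we get $v(A)\le\delta^2$, and therefore $s_A(\tau_1)\ge(\kappa^2-1)\delta^2$. By Lemma~\ref{lem:lip}, every curve of class $1$ has $s_A(x)\ge h\delta^2$. Such curves are never mislabelled, so the number of mistakes equals the length of the list.

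Let $A_m$ be the list when it has length $m$, and put $v_m=v(A_m)$. If $x$ is appended to it, then $(m+1)^2v_{m+1}=m^2v_m+m\{s_{A_m}(x)+v_m\}$, and so
\[
(m+1)v_{m+1}=mv_m+\frac m{m+1}s_{A_m}(x)\ge mv_m+\frac m{m+1}h\delta^2 .
\]
Summing gives $m\ge h\sum_{j\le m}(1-1/j)\ge h(m-2\sqrt m)$, that is, $m\le4h^2/(h-1)^2$. The error of Rule 1 is the expected number of mistakes on $N+1$ independent pairs, divided by $N+1$.
\end{proof}

\begin{lemma}\label{lem:vc}
Let $\kappa>\sqrt3$. If all $2^m$ labellings of $x_1,\dots,x_m$ are admissible, then $m\le V_\kappa$.
\end{lemma}

\begin{proof}
Assume $m\ge2$ and put $s=\lceil\sqrt m\rceil$. For each $S\subset\{1,\dots,m\}$ of size $s$ there is a curve $\tau_S$ with $d(x_i,\tau_S)\le\delta$ for $i\in S$ and $d(x_i,\tau_S)\ge\kappa\delta$ for $i\notin S$. Consider the bipartite graph joining $i$ to $S$ when $i\in S$, and set $f(i)=q_{x_i}$ and $f(S)=q_{\tau_S}$. Fix $\delta'>\delta$. For each edge choose a warping operator $U_{iS}$ with $\|f(i)-U_{iS}f(S)\|\le\delta'$, and put $U_{Si}=U_{iS}^{-1}$.

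Let $W_0,W_1,\dots$ be the stationary simple random walk on the graph. On $L^2$-valued functions of a vertex, with the inner product weighted by the stationary law, define
\[
(\mathcal Tf)(b)=\frac1{\deg b}\sum_{b'\sim b}U_{bb'}f(b').
\]
This operator is a self-adjoint contraction, and
\[
\E\|f(W_0)-U_{W_0W_1}\cdots U_{W_{t-1}W_t}f(W_t)\|^2=2\langle f,(I-\mathcal T^t)f\rangle .
\]
For $t=1$ the left side is at most $\delta'^2$. Since $1-\lambda^3\le3(1-\lambda)$ on $[-1,1]$, for $t=3$ it is at most $3\delta'^2$. A product of warping operators is a warping operator. The mean squared elastic distance between the curves at $W_0$ and $W_3$ is therefore at most $3\delta'^2$.

By reversibility we may write the path as $i,S,j,S'$. We have $j=i$ with probability $1/s$. Otherwise $i\in S'$ with probability $(s-1)/(m-1)$. Both numbers are at most $(m-1)^{-1/2}$. Letting $\delta'\downarrow\delta$ yields
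\[
\kappa^2\{1-2(m-1)^{-1/2}\}\le3,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(a)]
By Lemma~\ref{lem:vc} and (F1), the orientation in Rule 2 has out-degrees at most $V_\kappa$. The true labelling of the $N+1$ curves is almost surely admissible. If one curve is held out, the rule errs only when the corresponding edge points away from the true labelling. This happens for at most $V_\kappa$ of the $N+1$ choices, and exchangeability completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}(a) and (c)]
A polygon with edge vectors $b_1,\dots,b_n$, some possibly zero, is at distance zero from the version that spends time $1/n$ on each edge. The map to $(b_j/|b_j|^{1/2})_{j\le n}$ identifies the square-root velocities of these versions isometrically with the unit ball of $\mathbb R^{\nu n}$. The net in Rule 3 therefore has size $G\le[1+6/\{(\kappa-1)\delta\}]^{\nu n}$.

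The net points closest to the true templates make no error, so the rule is well defined. The probability that some pair with error above $t$ fits the sample is at most $G^2e^{-Nt}$. Integrating $\min(1,G^2e^{-Nt})$ over $t$ bounds the error by $(1+2\log G)/N\le\varepsilon_N$.

If a rule $\hat y$ has error at most $\varepsilon$ and $b\ge0$, the score $b(2\hat y-1)$ has expected loss at most $e^{-b}+b\varepsilon$. Taking $b=\log(1/\varepsilon)$ proves (a).

For (c), consider the nearest-template labellings of all laws in the model with marginal $Q$. The conditions in (\ref{eq:model}) are closed, so each such labelling satisfies them on the whole support of $Q$. By Lemma~\ref{lem:vc}, they form a class of VC dimension at most $V_\kappa$ there. Take the net of (F2), and let $\mathcal F$ be spanned by the functions $2\hat y-1$ with $\hat y$ in the net.
\end{proof}

\subsection*{From words to curves}

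A \emph{matching} of two words of length $L$ is a strictly increasing map $\pi$ from a subset of $\{1,\dots,L\}$ into $\{1,\dots,L\}$. Let $\un(\pi)$ be the number of positions outside its domain, and put
\[
E_\lambda(\pi)=\sum_{t\in\operatorname{dom}\pi}|w_t-\tilde w_{\pi(t)}|^2+\lambda\un(\pi).
\]
We will twice use the following observation. If $\pi$ has no fixed point, then the edges $\{t,\pi(t)\}$ are distinct and form a forest, since a cycle would be a periodic orbit of an increasing map.

\begin{lemma}\label{lem:zig}
For words $w,\tilde w$ of equal length with letters in $[0,1]^k$, $k$ odd,
\[
\min_\pi E_{1/2}(\pi)\le d(x[w],x[\tilde w])^2\le\min_\pi E_{18+8k}(\pi).
\]
If the identity is the only minimizer of $E_{1/2}$, then the identity is the only optimal warp.
\end{lemma}

\begin{proof}
Inserting pauses into a polygon gives a curve at distance zero, since a warp can traverse an arbitrarily small part of an adjacent edge during each pause. Given $\pi$, traverse matched letters simultaneously, and traverse each unmatched letter while the other curve pauses. There are $2\un(\pi)$ unmatched letters, each costing at most $9+4k$. This gives the upper bound.

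For the lower bound fix $g$, and put $f=q_{x[w]}$ and $\tilde f=U_gq_{x[\tilde w]}$. Let $I_j=((j-1)/J,j/J)$ and $\tilde I_j=g^{-1}(I_j)$. On $I_j$ the function $f$ has sign $(-1)^{j-1}$ and squared norm $\alpha_j^2\ge1$. The same holds for $\tilde f$ on $\tilde I_j$, with $\tilde\alpha_j$. Call $j$ \emph{bad} if $\int_{I_j}(f-\tilde f)^2\ge1$, and \emph{good} otherwise.

If $j$ is good, then $I_j$ meets some $\tilde I_i$ with $i$ of the same parity as $j$, and contains no $\tilde I_i$ of the opposite parity. It therefore meets exactly one of the same parity, say $\tilde I_{\sigma(j)}$. Choose $t_j\in I_j\cap\tilde I_{\sigma(j)}$. These points show that $\sigma$ is nondecreasing on the good indices. If $j$ and $j+1$ are both good, then $\sigma(j+1)=\sigma(j)+1$. Otherwise $\tilde I_{\sigma(j)+1}$ would lie between $t_j$ and $t_{j+1}$ without meeting $I_{j+1}$, and would thus be contained in $I_j$. Also $\sigma(1)=1$ and $\sigma(J)=J$ when these indices are good. Put $t_0=0$ and $t_{J+1}=1$.

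Call a letter of $w$ \emph{clean} if all its indices, and the neighbouring indices where they exist, are good. Let $j$ be an odd index of a clean letter. Within $(t_{j-1},t_{j+1})$, up to null sets, $f$ is positive exactly on $I_j$ and $\tilde f$ exactly on $\tilde I_{\sigma(j)}$. The reverse triangle inequality gives
\[
\int_{t_{j-1}}^{t_{j+1}}(f_+-\tilde f_+)^2\ge(\alpha_j-\tilde\alpha_{\sigma(j)})^2 .
\]
For even $j$ the same holds with negative parts. The intervals belonging to indices of one parity are disjoint, and none meets a bad $I_i$. Since $(f-\tilde f)^2\ge(f_+-\tilde f_+)^2+(f_--\tilde f_-)^2$, we obtain
\[
\|f-\tilde f\|^2\ge\#\{\text{bad indices}\}+\sum_{t\text{ clean}}\ \sum_{j\text{ in letter }t}(\alpha_j-\tilde\alpha_{\sigma(j)})^2 .
\]
Each bad index makes at most two letters unclean. If $\sigma$ sends the first index of a clean letter $t$ to the first index of a letter of $\tilde w$, call that letter $\pi(t)$. The inner sum is then $|w_t-\tilde w_{\pi(t)}|^2$. For any other clean letter the inner sum is at least $(3-2)^2=1$. The map $\pi$ is strictly increasing, so $\|f-\tilde f\|^2\ge E_{1/2}(\pi)$.

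Suppose finally that the identity is the only minimizer of $E_{1/2}$. By (\ref{eq:id}) the identity warp is optimal. Any optimal $g$ must produce the identity matching, so all indices are good and $\sigma(j)=j$. Then
\[
\langle f,\tilde f\rangle\le\sum_j\int_{I_j\cap\tilde I_j}|f\tilde f|\le\sum_j\alpha_j\tilde\alpha_j ,
\]
and optimality requires equality. Equality in the Cauchy--Schwarz inequality forces $\tilde I_j=I_j$ and $\dot g$ constant on each $I_j$. Hence $g$ is the identity.
\end{proof}

\subsection*{The lower bound at $\sqrt5$}

The next lemma is the self-matching property of synchronization strings (Haeupler and Shahrasbi, 2017), extended to repeated symbols. We prove it by the counting method of Rosenfeld (2020).

\begin{lemma}\label{lem:sync}
Let $K=256$. For every $m$ there are colours $\gamma_1,\dots,\gamma_m\in\{1,\dots,K\}$ with the following property. Form $m$ consecutive segments of $\ell$ positions, giving colour $\gamma_s$ to segment $s$. Then every colour-preserving matching $\pi$ of this sequence with itself sends at most $\un(\pi)$ positions to a different segment.
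\end{lemma}

\begin{proof}
Call a colour sequence of length $l$ \emph{repetitive} if it has a colour-preserving self-matching with no fixed point and at least $l/2$ pairs. There are at most $4^l$ matchings. By the forest observation, at most $4^lK^{l/2}$ sequences are repetitive.

Let $T_m$ count the sequences of length $m$ with no repetitive contiguous part, so that $T_0=1$. We show by induction that $T_{m+1}\ge KT_m/2$. A one-symbol extension that fails to be counted ends in a repetitive part of some length $l$. The number of such extensions is at most
\[
\sum_{l=1}^{m+1}4^lK^{l/2}T_{m+1-l}\le\frac K2T_m\sum_{l\ge1}\Big(\frac8{\sqrt K}\Big)^l=\frac K2T_m .
\]
This proves the induction step, so $T_m>0$. Take any sequence that it counts.

Suppose first that $\ell=1$. The fixed points of $\pi$ cut the sequence into intervals, each mapped into itself. In each interval fewer than half of the positions are matched, and the claim follows.

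For general $\ell$, let $\ell\mu_{ss'}$ be the number of positions sent from segment $s$ to segment $s'$. The matrix $\mu$ has row and column sums at most one. It is therefore a convex combination of partial permutation matrices with support inside that of $\mu$. This support is a chain in the product order and joins equal colours, so each of these matrices is a colour-preserving matching. The linear inequality $\sum_{s\ne s'}\mu_{ss'}\le m-\sum_{s,s'}\mu_{ss'}$ holds for each of them, and hence for $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}(b)]
We use the curves of Sect.~\ref{sec:3}. Put $\rho(z,z')=\min_{t\in\mathbb Z}|z-e^{4\mathrm it\theta}z'|$, which is at most $2$ on the unit disc.

Take any matching $\pi$ of the words attached to $z$ and $\tilde z$. Delete its pairs of unequal colour, each of which costs at least $K^{-2}$, and call the result $\pi'$. By Lemma~\ref{lem:sync}, all but at most $2\un(\pi')$ letters are matched within their own segment. A letter so matched in segment $s$ costs at least $a^2\rho(z_s,\tilde z_s)^2$. Since $K^{-2}-8a^2=a^2$,
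\begin{equation}\label{eq:key}
E_{1/2}(\pi)\ge a^2\ell\sum_{s=1}^{2M}\rho(z_s,\tilde z_s)^2+a^2\un(\pi').
\end{equation}

The data curves in (\ref{eq:example}) use only the values $e^{\mathrm i\theta}$, $e^{-\mathrm i\theta}$ and $\cos\theta$. Their arguments differ by at most $2\theta$, so $\rho(z,z')=|z-z'|$ for any two of them. By (\ref{eq:key}), the identity is the only minimizer of $E_{1/2}$. By Lemma~\ref{lem:zig}, it is the only optimal warp between two data curves.

Two curves of one class built from different Hadamard rows differ in $M/2$ segments, by $2\sin\theta$ in each. Two curves of different classes differ in $2M$ segments, by $\sin\theta$ in each. In both cases
\begin{equation}\label{eq:equi}
d^2=2Ma^2\ell\sin^2\theta .
\end{equation}
All data curves have the same length, because $\sum_{t=1}^\ell e^{4\mathrm it\theta}=0$ and $\sum_s|z_s|^2$ is the same for all of them. The map $z\mapsto q_{X(z)}$ is affine over the reals, so both classes have mean $q_{X(o,o)}$.

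We next verify the separation. Match a curve to its own template by the identity, except in segments where $z_s=e^{-\mathrm i\theta}$. There we match letter $t$ to letter $t-1$. Lemma~\ref{lem:zig} with $k=3$ gives
\[
d(x,\tau_y)^2\le\Delta^2:=M(a^2\ell\theta^2+42).
\]
Since $\rho(e^{\pm\mathrm i\theta},\cos\theta)=\sin\theta$ and $\rho(\cos\theta,e^{2\mathrm i\theta})\ge\sin2\theta$, inequality (\ref{eq:key}) gives
\[
d(x,\tau_{1-y})^2\ge Ma^2\ell(\sin^2\theta+\sin^22\theta).
\]
The ratio $(\sin^2\theta+\sin^22\theta)/\theta^2$ tends to $5$ as $\theta\to0$. As $\kappa^2<5$, we can choose $R$ and then $\ell$, depending only on $\kappa$, so that $d(x,\tau_{1-y})\ge\kappa\Delta$.

Let $M$ be the largest power of two for which the number of edges, $8M\ell$, is at most $n$. Multiply all curves by $\delta^2/\Delta^2$, which multiplies distances by $\delta/\Delta$. The lengths were at most $42M\ell$, so they become at most one when $\delta\le\delta_0:=a\theta/7$. Thus $P\in\mathcal P(n,\kappa,\delta)$.

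Finally, condition on the training sample. Each class contains at least $2(M-N)$ curves whose Hadamard row has not appeared in that class. By (\ref{eq:equi}), all these curves present the same input to a distance-based rule. Its error is therefore at least $2(M-N)/(4M)\ge1/2-8\ell N/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
After minimization over $\mu$, the criterion is proportional to $\sum_{i,j\in I}\|U_{g_i}q_{x_i}-U_{g_j}q_{x_j}\|^2$. Each term is minimal exactly when $g_i=g_j$. All fitted warps are thus equal, and the normalization makes them the identity. For a new curve, $\langle U_gq_x,\mu\rangle$ is an average of the terms $\langle U_gq_x,q_{x_i}\rangle$, each maximized only at the identity. The inner products of the registered curves are then functions of lengths and elastic distances, so Theorem~\ref{thm:1}(b) applies.

An affine score has the same mean $\bar F$ in both classes. By Jensen's inequality its loss is at least $\frac12\log(1+e^{\bar F})+\frac12\log(1+e^{-\bar F})\ge\log2$.
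\end{proof}

\subsection*{The lower bounds at $\sqrt3$}

For an odd prime $p$, let $\chi:\FF_p\to\{0,1\}$ be the parity of the representative in $\{0,\dots,p-1\}$.

\begin{lemma}\label{lem:words}
For every $\varepsilon>0$ there is an odd integer $k$ such that, for every $\eta>0$, the following holds with some $C=C(\varepsilon,\eta)$. Let $L$ be a sufficiently large power of two and $m=2^{L-1}$. There are a prime $p>L^{28}$ and words $w^u$ and $\tilde w^{v,y}$, indexed by $u,v\in\FF_p^m$ and $y\in\{0,1\}$, with letters in $\{0,1\}^k$ and common length $\ell\le L^{CL}$, such that:
\begin{enumerate}
\item[\textup{(i)}] if $\chi(\langle u,v\rangle)=y$, some matching has at least $(1-\eta)\ell$ pairs, all at Hamming distance $1$;
\item[\textup{(ii)}] otherwise, every matching has at most $\varepsilon\ell$ pairs at Hamming distance less than $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal R\subset A\times B$ and $\mathcal R'\subset A'\times B'$ be relations between finite sets. An \emph{$(\ell,\eta,\varepsilon)$-reduction} from $\mathcal R$ to $\mathcal R'$ is a pair of maps $A\to A'^\ell$ and $B\to B'^\ell$ with the following property. The largest matching of the two images whose pairs all lie in $\mathcal R'$ has size at least $(1-\eta)\ell$ for related inputs, and at most $\varepsilon\ell$ for unrelated inputs. Let $Z(j,p)$ be the relation between two copies of $\FF_p^j\times\FF_p$ in which $(u,\xi)$ and $(v,\zeta)$ are related when $\langle u,v\rangle=\xi+\zeta$.

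\emph{Step 1: composition.} Applying an $(\ell_2,\eta_2,\varepsilon_2)$-reduction to every letter produced by an $(\ell_1,\eta_1,\varepsilon_1)$-reduction gives an $(\ell_1\ell_2,\eta_1+\eta_2,\varepsilon_1+2\varepsilon_2)$-reduction. For related inputs, compose the matchings.

For unrelated inputs, call the image of an intermediate letter a block. The pairs of blocks joined by a matching form a chain in the product order, so there are at most $2\ell_1$ of them. Those with unrelated intermediate letters contain at most $2\ell_1\varepsilon_2\ell_2$ matched pairs in all. The others form a bipartite graph in which any set of disjoint edges is increasing, and so has size at most $\varepsilon_1\ell_1$. By K\H{o}nig's theorem, at most $\varepsilon_1\ell_1$ blocks cover this graph. They account for at most $\varepsilon_1\ell_1\ell_2$ matched pairs.

Composing a sequence of reductions from the first to the last therefore gives errors at most $\sum\eta_i$ and $2\sum\varepsilon_i$.

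\emph{Step 2: shifts.} For an integer $T\ge1$, list $t\in\{0,\dots,Tp-1\}^s$ lexicographically and put $r_t=t\bmod p\in\FF_p^s$. We call this the \emph{counter} on $\FF_p^s$ with $T$ repetitions. For each $z\in\{0,\dots,p-1\}^s$, the map $t\mapsto t+z$ is a matching of the counter with itself. It covers a fraction at least $1-s/T$ of the positions, and $r_{t+z}-r_t=z$.

\emph{Step 3: the initial relation.} Relate $u$ to $(v,y)$ when $\chi(\langle u,v\rangle)=y$. Choose a surjection $\lambda_y:\FF_p\to\chi^{-1}(y)$. As $r$ and $r'$ run through the counter on $\FF_p$, write the letters
\[
\big((u,e_r),0\big)\qquad\text{and}\qquad\big((v,(-\lambda_y(r'-s))_{s\in\FF_p}),0\big),
\]
where $e_r$ is a coordinate vector. They are related in $Z(m+p,p)$ exactly when $\langle u,v\rangle=\lambda_y(r'-r)$. By Step 2 this is a $(Tp,1/T,0)$-reduction.

\emph{Step 4: halving the dimension.} For an integer $b$ with $p>b^{14}$, we construct a $(T^2p^2b,2/T,16/b)$-reduction from $Z(2j,p)$ to $Z(j,p)$.

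First choose $\varphi:\{1,\dots,b\}\to\FF_p$ such that, for every polynomial $\Phi$ in two variables of total degree at most two, no matching of seven pairs $(i,i')$ with $i\ne i'$ satisfies
\begin{equation}\label{eq:hash}
\Phi(i,i')=\varphi(i)-\varphi(i')
\end{equation}
at all its pairs. For uniformly random $\varphi$ the seven differences are independent and uniform, by the forest observation. There are at most $b^{14}$ matchings and $p^6$ polynomials. The probability of failure is at most $b^{14}/p<1$, so such a $\varphi$ exists.

Split the input vectors into halves, $u=(u_0,u_1)$ and $v=(v_0,v_1)$. For each entry $r=(r_0,r_2)$, respectively $r'=(r_0',r_2')$, of the counter on $\FF_p^2$, write the block of $b$ letters
\begin{align*}
&\big(u_0+iu_1,\ i\xi-r_0-i^2r_2+\varphi(i)\big), && i=1,\dots,b,\\
\text{respectively}\quad&\big(i'v_0+v_1,\ i'\zeta+r_0'+i'^2r_2'-\varphi(i')\big), && i'=1,\dots,b .
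\end{align*}
For a fixed pair of blocks, two letters are related exactly when (\ref{eq:hash}) holds, for a polynomial $\Phi$ of degree at most two with
\[
\Phi(i,i)=\big(\langle u_0,v_1\rangle+r_0-r_0'\big)+i\big(\langle u,v\rangle-\xi-\zeta\big)+i^2\big(\langle u_1,v_0\rangle+r_2-r_2'\big).
\]
For related inputs, use Step 2 to match blocks with $r'-r=(\langle u_0,v_1\rangle,\langle u_1,v_0\rangle)$, and take $i'=i$ within them. All these pairs are related. For unrelated inputs, $\Phi(i,i)$ is a nonzero polynomial for every pair of blocks. A matching then has at most two related pairs with $i=i'$, and at most six with $i\ne i'$, in each pair of blocks. It joins at most $2T^2p^2$ pairs of blocks, which gives the fraction $16/b$.

\emph{Step 5: reaching a fixed alphabet.} For each power of two $l$, choose a prime $p_l\in(l^{28},2l^{28}]$. Fix a power of two $l_*\ge64/\varepsilon$ such that $p_l^2\le2^{l/2}$ for all $l\ge l_*$. Let $L\ge l_*$ and $p=p_L$. After Step 3, pad the vectors with zeros to reach $Z(2^L,p_L)$.

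For $l=L,L/2,\dots,l_*$ in turn, apply Step 4 exactly $l$ times, with $b=l^2$ and $Tl^2$ repetitions. This reduces $Z(2^l,p_l)$ to $Z(1,p_l)$. If $l>l_*$, recode $Z(1,p_l)$ inside $Z(2^{l/2},p_{l/2})$ as follows. Send a left element to the indicator vector of the right elements unrelated to it, send a right element to its coordinate vector, and take $\xi=\zeta=0$. This is possible because there are only $p_l^2\le2^{l/2}$ right elements.

By Step 1, the composition of all reductions so far ends in $Z(1,p_{l_*})$ and has errors at most
\[
\frac1T+\sum_l\frac2{Tl}\le\frac5T\qquad\text{and}\qquad2\sum_l\frac{16}l\le\frac{64}{l_*}\le\varepsilon .
\]

\emph{Step 6: the factor three.} The bipartite graph of $Z(1,p_{l_*})$ is the incidence graph of the points and nonvertical lines of an affine plane, so it is connected. It depends only on $\varepsilon$. Identify sets of its edges with vectors in $\FF_2^k$, adding a zero coordinate if needed to make $k$ odd. Let $\mathcal Z\cong\FF_2^s$ be the space of edge sets in which all degrees are even. For each vertex $A$, let $\beta_A$ be a path to $A$ from a fixed root. Encode $A$ by the word $(\beta_A+r_t)_t$, where $r_t$ is the counter on $\mathcal Z$ with $T$ repetitions.

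Let $A$ and $B$ lie on opposite sides. The sum of a letter of $A$ and a letter of $B$ is an edge set whose vertices of odd degree are exactly $A$ and $B$. Summing the degrees on one side shows that its size is odd. It contains a path from $A$ to $B$, so its size is at least three when they are not adjacent. If they are joined by an edge $e$, then $z=\beta_A+\beta_B+e\in\mathcal Z$, and the matching of Step 2 pairs letters whose sum is $e$.

This is a $((2T)^s,s/T,0)$-reduction to the relation ``Hamming distance one'' between the letters used on the two sides. Any two such letters that are unrelated have distance at least three.

Choose $T\ge(5+s)/\eta$ and compose. Properties (i) and (ii) follow. Step 4 was used at most $2L$ times, so
\[
\ell\le Tp_L\,(4T^2L^{62})^{2L}\,(2T)^s\le L^{CL}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:family}
Let $1<\kappa<\sqrt3$, $\delta\le\delta_0$ and $n\ge n_0$. There are an integer $m\ge n^{c/\log\log n}$, a prime $p\ge3\log n$, and scalar curves $x_u,\tau_{v,0},\tau_{v,1}\in\mathcal C_n$, indexed by $u,v\in\FF_p^m$, such that $x_u$ with label $\chi(\langle u,v\rangle)$ satisfies \textup{(\ref{eq:model})} for the templates $\tau_{v,0},\tau_{v,1}$.
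\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $3(1-\varepsilon)\ge\kappa^2(1+\varepsilon)$. Take $k$ from Lemma~\ref{lem:words}, and then put $\eta=\varepsilon/\{6(18+8k)\}$. Set $x_u=x[w^u/\sqrt6]$ and $\tau_{v,y}=x[\tilde w^{v,y}/\sqrt6]$.

In case (i), Lemma~\ref{lem:zig} gives $d^2\le(1+\varepsilon)\ell/6$. In case (ii), every unmatched letter and every pair at Hamming distance at least three contributes at least $1/2$ to $E_{1/2}$. Hence $d^2\ge(1-\varepsilon)\ell/2$, and the ratio of the two bounds is at least $\kappa^2$.

The lengths are at most $(9+4k)\ell$. We can therefore rescale the first bound to any $\delta^2\le\delta_0^2:=1/\{6(9+4k)\}$ while keeping all lengths at most one. Let $L$ be the largest power of two with $(k+1)L^{CL}\le n$. Then $L$ is at least a constant multiple of $\log n/\log\log n$, and the bounds on $m$ and $p$ follow for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(b)]
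In Lemma~\ref{lem:family}, let $u$ be uniform on the $m$ coordinate vectors, and draw the parameter $v$ uniformly from $\{0,1\}^m$. The labels of the $m$ curves are then independent fair bits. The new curve is absent from the sample with probability at least $1-N/m$. Averaged over $v$, every rule thus has error at least $(1-N/m)/2$.
\end{proof}

The last lemma is the reweighting lemma of Cohen et al.\ (2015), with a proof for completeness. It allows us to handle unbounded regression coefficients.

\begin{lemma}\label{lem:weight}
Let $\mathcal F$ be a space of dimension at most $D$ of functions on a finite set with the uniform law, and let $0<\vartheta<1$. There is a function $\omega$ with values in $[0,1]$ such that $\Pr(\omega<1)\le\vartheta$ and
\[
\|\omega F\|_\infty^2\le(D/\vartheta)\,\E(\omega F)^2\qquad\text{for all }F\in\mathcal F.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and define
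\[
\Lambda_\omega(u)=\sup\{F(u)^2:F\in\mathcal F,\ \E(\omega^2+\eta)F^2\le1\}.
\]
This is the sum of the squares of an orthonormal basis for the indicated norm, so $\E\,\omega^2\Lambda_\omega\le D$. It is continuous and nonincreasing in $\omega$. The weights with $\omega^2\Lambda_\omega\le D/\vartheta$ everywhere form a compact set containing zero. Choose one that maximizes $\E\omega$.

Wherever $\omega(u)<1$ the constraint holds with equality, since otherwise $\omega(u)$ could be increased. Hence $\Pr(\omega<1)\le\vartheta$. The constraint also gives $\|\omega F\|_\infty^2\le(D/\vartheta)\E(\omega^2+\eta)F^2$. Let $\eta\to0$ along a subsequence on which the weights converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}(b)]
In Lemma~\ref{lem:family}, let $u$ be uniform on $\FF_p^m$. Let $v$ range over the $p^{m-1}$ vectors with first coordinate one, and let $P_v$ be the resulting law. These laws have the same marginal, so $\mathcal F$ has the same distribution under all of them. It suffices to bound the average over $v$ of $\inf_{F\in\mathcal F}\mathcal L_{P_v}(F)$ for a fixed space $\mathcal F$ of dimension at most $D\le e^m$. We regard its members as functions of $u$.

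Put $\sigma_v(u)=2\chi(\langle u,v\rangle)-1$. No two of the vectors $v$ are proportional, so the $\sigma_v$ are pairwise independent, with mean $-1/p$. The functions $\sigma_v+1/p$ are therefore orthogonal and have norm at most one. Take $\omega$ from Lemma~\ref{lem:weight} with $\vartheta=1/p$, and let $\Pi$ be the orthogonal projection onto $\omega\mathcal F$. Bessel's inequality, applied to an orthonormal basis of $\omega\mathcal F$, gives
\begin{equation}\label{eq:bessel}
\sum_v\|\Pi(\sigma_v+1/p)\|_2^2\le D .
\end{equation}

Let $F\in\mathcal F$ and $G=\omega F$. From $\|G\|_2^2\le\|G\|_\infty\|G\|_1$ and Lemma~\ref{lem:weight} we get $\|G\|_2\le\sqrt{Dp}\,\|G\|_1$. Consequently
\[
|\E\sigma_vG|\le\varrho_v\|G\|_1,\qquad\varrho_v=\frac1p+\sqrt{Dp}\,\|\Pi(\sigma_v+1/p)\|_2 .
\]
Write $\psi(t)=\log(1+e^{-t})=\log\{2\cosh(t/2)\}-t/2$. If $\varrho_v\le1$, then
\[
\log\{2\cosh(t/2)\}\ge\max\{\log2,|t|/2\}\ge(1-\varrho_v)\log2+\varrho_v|t|/2 .
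\]
It follows that $\E\psi(\sigma_vG)\ge(1-\varrho_v)\log2$, and this is trivially true when $\varrho_v>1$. By convexity, $\psi(\sigma_vG)\le\psi(\sigma_vF)+(1-\omega)\log2$. Hence
\[
\inf_{F\in\mathcal F}\mathcal L_{P_v}(F)\ge(1-\varrho_v-1/p)\log2 .
\]

By (\ref{eq:bessel}) and the Cauchy--Schwarz inequality, the average of $\varrho_v$ is at most $1/p+Dp^{1-m/2}$. Since $D\le e^m$, this is at most $2/p$ for large $n$. The average loss is therefore at least $(1-3/p)\log2$, and $p\ge3\log n$ completes the proof.
\end{proof}

\end{document}
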